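# Learning Every Mixture of Product Distributions in Polynomial Time, up to a Few Coordinates

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider mixtures of $T$ product distributions on $n$ coordinates, each coordinate taking one of $q$ values. Known algorithms for learning such mixtures either take time exponential in $T$, or need the centers to be separated, spread over many coordinates, or well conditioned.

We show that none of these conditions is needed if a generated point may be wrong in a few coordinates. Given samples from an *arbitrary* mixture, our algorithm runs in time $\mathrm{poly}(n,q,T)$ and returns a sampler. Its output can be coupled with a true sample so that the two differ in $(T\log nq)^{O(1)}$ coordinates in expectation. Neither bound depends on the mixing weights or the centers. The result extends to axis-aligned Gaussians with arbitrary means and variances. We also show that an error polynomial in $T$ is unavoidable for polynomial-time statistical query algorithms.

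The algorithm is a reduction to density estimation for mixtures of spherical Gaussians, for which Do and Dao recently gave a polynomial-time algorithm.

## 1 Introduction

A mixture of product distributions describes a population made of $T$ hidden classes, within each of which the $n$ observed attributes are independent. It is a basic model in population genetics, crowdsourcing and latent class analysis. Polynomially many samples determine such a mixture up to small total variation distance. The question is how much of it can be learned in polynomial *time*.

Chaudhuri and Rao [CR08] gave a partial answer. They split the coordinates into two random halves and used the correlations between the halves to find the directions that separate the centers. Their method recovers nearly all the distance between two centers, except for the contribution of about $T$ coordinates. They therefore assume a *spreading condition*, which says that these coordinates do not carry the whole distance. They also observe that a mixture without spread can hide a Hadamard code or a noisy parity, and that the difficulty then sits in a few coordinates.

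This suggests a question that involves no assumption on the mixture. *Are those few coordinates the only obstacle? Can everything else about an arbitrary mixture be learned in polynomial time?*

In this paper we show that the answer is yes. We measure error by the expected number of coordinates in which a generated point must be changed to make it a true sample. We achieve error $(T\log nq)^{O(1)}$ in time polynomial in all of $n$, $q$ and $T$.

Estimating the centers does not lead to such a bound. A center that is off by a constant in Euclidean norm can produce samples that are off in $\sqrt n$ coordinates. Moreover, estimating overlapping centers accurately takes exponentially many samples, even for Gaussians on the line [MV10]. So we must reproduce the mixture to far greater precision than we know any of its components.

Our algorithm encodes each sample as a short real vector, learns the law of that vector, and decodes. It rests on three ideas.

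The first is to separate scales. A direction spread over $M$ coordinates must be reproduced to accuracy about $M^{-1/2}$, and $M$ varies from one direction to another. We enlarge the span of the centers so that it has a basis in which each feature lives at a single scale. The coordinates that correlations miss are never identified, but in this basis they do little harm.

The second is to absorb the error of the central limit theorem into the mixture. An encoded component is only roughly Gaussian, and the error is too large for a Gaussian learner to tolerate. We show that it is nevertheless extremely close to a *mixture* of polynomially many slightly narrower Gaussians.

The third is a decoder that loses almost no information. It turns one Gaussian vector into many Brownian motions, which round the coordinates one at a time. The central limit error in each direction is inversely proportional to the number of coordinates that a unit step in that direction changes. The two factors cancel, and this removes the $\sqrt n$.

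### Related Work

With no assumptions, Feldman, O'Donnell and Servedio [FOS05] learn binary mixtures to total variation distance $\epsilon$ in time $(n/\epsilon)^{O(T^3)}$. They treat axis-aligned Gaussians in [FOS06]. Chen and Moitra [CM19] improve the exponent in the binary case to $O(T^2)$, and prove a superpolynomial statistical query lower bound. Gordon et al. [GJM+24] identify the parameters under coordinatewise separation, in time exponential in $T$.

Algorithms that are polynomial in $T$ assume separation and spread [CR08], or full rank and incoherence [AHK12, JO14]. We know of no earlier polynomial-time algorithm for arbitrary mixtures with error $o(\sqrt n)\cdot\mathrm{poly}(T)$ in our metric.

For spherical Gaussians, Liu and Li [LL22] and Diakonikolas and Kane [DK24] developed implicit moment methods. Do and Dao [DD26] then obtained polynomial-time density estimation for arbitrary means and weights. We use their theorem as a black box. These methods split one Gaussian sample into independent samples from the same component, which cannot be done for a discrete coordinate.

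Several of our tools are borrowed. The random split and the singular value decomposition are from [CR08]. The determinant arguments follow outlier removal [DV04] and online row sampling [CMP16]. Comparing a discrete model with a Gaussian one through randomized maps is Le Cam's idea [LC86]; see [Car02] for multinomials. Reducing a Gaussian mixture to few atoms by matching moments appears in [GV01]. The decoder combines Skorokhod embedding, pivotal sampling [DT98] and Gaussian data fission [LDWR25]. The lower bound applies the argument of [BFJ+94] to a generalization of the Hadamard example in [CR08].

### Discussion

**What the guarantee gives.** Suppose the error is $E$. Take any statistic that changes by at most one when a coordinate changes, linear or not. Its laws under the true and learned distributions are within earthmover distance $E$, although its fluctuations may be of order $\sqrt n$. Also, keep each coordinate independently with probability $\epsilon/E$. The joint law of the kept coordinates, about $\epsilon n/E$ of them, is learned to expected total variation distance $\epsilon$.

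**Limitations.** The exponent in our error bound is a large constant, so the result concerns $n$ much larger than $T$. The output is a sampler, and need not be a mixture of $T$ products. We leave open whether error $T^{\delta}\,\mathrm{polylog}(nq)$ is possible in polynomial time for every fixed $\delta>0$.

## 2 A Summary of Our Results

Throughout, $n,q,T\ge2$, $\Lambda=nqT$ and $L=\log\Lambda$. The letter $f$ denotes a coordinate, and a *symbol* is a pair $u=(f,a)\in[n]\times[q]$.

**Centers and Mixtures.** A *center* is a nonnegative vector $\mu$ indexed by symbols, with $\sum_a\mu(f,a)=1$ for every $f$. It defines a product distribution $D_\mu$ on $[q]^n$. The mixture is $P=\sum_{i\le T}w_iD_{\mu_i}$. For nonnegative vectors we write $h(\mu,\nu)=\|\sqrt\mu-\sqrt\nu\|_2$.

**Distance.** $W(P,Q)$ is the minimum, over couplings of $X\sim P$ and $Y\sim Q$, of $\mathbf E\,|\{f:X_f\ne Y_f\}|$. It is not divided by $n$. It is a jointly convex metric, and
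$$W(P,Q)\le n\,d_{TV}(P,Q),\qquad W(D_\mu,D_\nu)\le\tfrac12\|\mu-\nu\|_1 .$$
By Kantorovich duality, $W(P,Q)$ is the supremum of $\mathbf E_P\phi-\mathbf E_Q\phi$ over functions $\phi$ with values in $[0,n]$ that are 1-Lipschitz in Hamming distance.

**Computation.** We count operations on real numbers and allow Gaussian random variables. Standard numerical subroutines are run to negligible error.

**A Formal Statement of the Results.**

**Theorem 1 (Learning).** *There is an absolute constant $C$ for which the following holds. Given $T$ and samples from any mixture $P$ of $T$ product distributions on $[q]^n$, Algorithm* ENCODE-LEARN *runs in time $(nqT)^C$. With probability at least $0.9$, it outputs a polynomial-time sampler for a distribution $Q$ with*
$$W(P,Q)\le (T\log nq)^C .$$

**Theorem 2 (Real coordinates).** *Let $P$ be a mixture of $T$ product distributions on $\mathbf R^n$ whose one-dimensional factors have log-concave densities, for example axis-aligned Gaussians. In time $\mathrm{poly}(n,T)$, with probability at least $0.8$, one can learn a sampler for a distribution $Q$ with $W(P,Q)\le(T\log n)^{O(1)}$.*

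In Theorem 2, a coordinate counts as correct only if the two real values are equal.

A *statistical query* of tolerance $\tau$ specifies a function $\phi$ with values in $[-1,1]$, and receives $\mathbf E_P\phi$ up to error $\tau$.

**Theorem 3 (Lower bound).** *Fix an integer $d\ge2$. Let $m$ be sufficiently large, $T=m^d$ and $n\ge T$. No algorithm making $n^{d/8}$ statistical queries of tolerance $n^{-d/8}$ achieves $W(P,Q)<T^{1/d}/8$ with probability $2/3$ on every mixture of $T$ binary product distributions.*

So for statistical query algorithms, the bound in Theorem 1 cannot be improved to $T^{o(1)}\,\mathrm{polylog}\,n$.

Apart from textbook facts, we use one external result.

**Theorem 4 ([DD26, Theorem B]).** *Given samples from $\sum_{i\le k}w_iN(\theta_i,I_r)$, with arbitrary means and weights, one can output a sampler within total variation distance $\epsilon$ of it, with probability $1-\delta$. The cost is $\mathrm{poly}(r,k,1/\epsilon)\log(1/\delta)$ samples and operations.*

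## 3 Algorithm ENCODE-LEARN

**Parameters.** Fix an integer $c_0\ge1$ such that $N=\Lambda^{c_0}$ samples suffice in Theorem 4 when $k=\Lambda^3$, $r\le\Lambda$ and $\epsilon=\delta=1/(100\Lambda)$. Put
$$N_2=\Lambda^6N,\quad \omega_1=\frac1{100TN_2},\quad N_1=\Big\lceil\frac{\log 100T}{\omega_1}\Big\rceil,\quad \omega=\frac1{200TN_1},$$
$$\zeta=\Lambda^{-2},\qquad \eta=\frac{\zeta^2\omega}4,\qquad \tau=\frac{\zeta^3\omega^2}{100n^3}.$$
These numbers and their inverses are polynomial in $\Lambda$. Hence
$$s=2\Big\lceil10T\log_2\frac{n+1}\eta\Big\rceil\quad\text{and}\quad\beta=2(2T+2)\log\frac2\tau$$
are $O(TL)$. Let $R=O(TL^{3/2})$ be the radius in Lemma 6. Finally, for a sufficiently large constant $C_1$, put
$$B=\lceil C_1(TL)^2\rceil,\quad b=c_0+4,\quad A=B^{b+8},\quad \rho=A^{-4},\quad\lambda=B^{-2b-4}.$$
In particular, $B$ exceeds $s$, $\beta$, $9TR$ and $(2T+2)\log_2n+1$. We will prove an error bound of $A^9+4$. Since $W\le n$ always, we may assume $n>A^9$.

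**Algorithm ENCODE-LEARN:**

**Step 1: Span.** Put each coordinate into $\mathcal F$ or $\mathcal G$ by an independent fair coin. View a sample as the indicator vector $x$ of its $n$ symbols. Estimate $\mathbf E[x_{\mathcal F}x_{\mathcal G}^{\mathbf T}]$ to within $\eta/2$ in operator norm. Let $\mathcal K$ be spanned by the all-ones vector and the top $T$ left and right singular vectors of the estimate, padded with zeros.

**Step 2: Group.** Apply LOCATE to each of $N_1$ fresh samples. Join two of the resulting *pilot centers* if their $h$-distance is at most $4R$. Call each connected component a *group*. In each group, choose one pilot center $\nu$ as its *base* and run FEATURES$(\nu)$.

**Step 3: Encode.** Draw $N_2$ fresh samples. Assign each sample $X$ to the group of the pilot center nearest to LOCATE$(X)$. Compute ENCODE$(X)$ with that group's features.

**Step 4: Learn.** In each group with at least $N$ samples, apply Theorem 4, rescaled to covariance $(1-\lambda)I$, to the first $N$ encodings.

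**Step 5: Output.** The sampler picks a group according to its frequency in Step 3. It draws $Z$ from the distribution learned for that group and returns DECODE$(Z)$. For a group with fewer than $N$ samples it returns an arbitrary point.

We now describe the subroutines.

**LOCATE$(X)$.** Repeat the following an odd number $\Theta(L)$ of times. Assign the coordinates independently and uniformly to $8s$ blocks. For a block $I$, let $\mathcal P_I$ be the set of vectors in $\mathcal K$, restricted to $I$, that have entries at least $\zeta$ and row sums at most $1+3q\zeta$. This convex set contains the constant vector $1/q$. Maximize $\sum_{f\in I}\log v(f,X_f)$ over $\mathcal P_I$ to within $1$, and concatenate the solutions over the blocks.

Take the entrywise median over the repetitions, and normalize each row to sum to one.

**FEATURES$(\nu)$.** Regard $\nu$ as a measure of total mass $n$ on the symbols. Choose an $L^2(\nu)$-orthonormal basis of $\{v/\nu: v\in\mathcal K+\mathbf R\nu\}$. Let $x_u$ be the vector of values of the basis functions at $u$; it has at most $2T+2$ entries. Initially all symbols are unassigned. While the unassigned symbols have mass $M\ge8\beta/\rho^2$, do the following.

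1. Let $E$ be the set of unassigned symbols, and write $G_E=\sum_{u\in E}\nu(u)x_ux_u^{\mathbf T}$. Keeping $M$ fixed, repeatedly remove from $E$ a symbol with $x_u^{\mathbf T}(\tau I+G_E)^{-1}x_u>\beta/M$. When none is left, the symbols of $E$ are assigned to a new *layer*.
2. For each vector $y$ of an orthonormal eigenbasis of $G_E$ with eigenvalue $\gamma\ge\tau$, create a function $\psi_j(u)=\mathbf 1_E(u)\langle y,x_u\rangle/\sqrt\gamma$. Give it the *scale* $\rho_j=\sqrt{8\beta/M}$.

The features are $\xi_j(f,a)=\psi_j(f,a)-\sum_{a'}\nu(f,a')\psi_j(f,a')$, for $j=1,\dots,r$. We write
$$\xi=(\xi_1,\dots,\xi_r),\qquad\Gamma=\sum_u\nu(u)\xi(u)\xi(u)^{\mathbf T},\qquad\Delta=\mathrm{diag}(\rho_j).$$

**ENCODE$(X)$.** Return $\sum_f\xi(f,X_f)$ plus independent noise $N(0,I-\Gamma+\Delta)$.

**DECODE$(Z)$.** Let $\tilde\xi_j=\xi_j/\sqrt{1+4B^3\rho_j}$. The decoder maintains a pair $(Z,J)$, starting with $J=I$. To answer a *query* $g\in\mathbf R^r$, it sets $J'=J-gg^{\mathbf T}$ and aborts unless $J'\succ0$. It then draws $(y,Z')$ from $N(0,1)\otimes N(0,J'^{-1})$ conditioned on $gy+J'Z'=JZ$. The answer is $y$, and the new pair is $(Z',J')$.

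For each coordinate $f$, start with $p=\nu(f,\cdot)$. While two letters $a,a'$ have positive mass, take the first two and play a *round*:

1. Put $d=\tilde\xi(f,a)-\tilde\xi(f,a')$. Build a path $Y_t$, starting at $0$, in time steps of length $1/(nq)$. Each increment is $y/\sqrt{nq}$, where $y$ answers the query $d/\sqrt{nq}$. Interpolate by independent Brownian bridges.
2. Stop when $p(a)+Y_t$ or $p(a')-Y_t$ reaches zero, and replace $p(a),p(a')$ by these two values. Abort if the round lasts longer than time $B$.

Coordinate $f$ of the output is the surviving letter. On an abort, the output is arbitrary. For each bridge we only need to sample which barrier it hits first, if any. These probabilities are given by the classical reflection series.

## 4 Analysis of Algorithm ENCODE-LEARN

**Notation.** Component $i$ is *heavy* if $w_i\ge\omega$. For a base $\nu$ we write $\nu_\theta(u)=\nu(u)(1+\langle\theta,\xi(u)\rangle)$. The total variation norm of a signed measure is $\|\cdot\|_1$. We use freely that $B$ is large.

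**Proof Structure.** Section 4.1 shows that one sample locates its center coarsely. Section 4.2 shows that each center near a base $\nu$ is close in $\ell_1$ to some $\nu_\theta$. Section 4.3 describes the law of an encoded sample. Section 4.4 shows that decoding nearly restores the original distribution. Section 4.5 proves Theorems 1 and 2, and Section 4.6 proves Theorem 3.

### 4.1 Locating the Centers

**Lemma 5.** *With probability at least $0.99$ in Step 1, there is a set $S$ of at most $s$ coordinates with the following property. For each heavy $i$ there is $v_i\in\mathcal K$ with $\|v_i\|_2\le4n/(\zeta\omega)$ and*
$$|v_i(f,a)-\mu_i(f,a)|\le\zeta\quad\text{whenever } f\notin S.$$

**Proof.** Let $z_u=(\sqrt{w_i}\mu_i(u))_{i\le T}$ and $C_f=\sum_az_{(f,a)}z_{(f,a)}^{\mathbf T}$, so that $\mathrm{tr}\,C_f\le1$. Call $f$ *new for* $\mathcal G$ if
$$C_f\not\preceq\eta I+\sum_{g<f,\ g\in\mathcal G}C_g.$$
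When such an $f$ falls in $\mathcal G$, the determinant of the right side at least doubles. This can happen at most $t=T\log_2((n+1)/\eta)$ times.

Whether $f$ is new is decided before its coin is tossed. So the probability of having $\lceil10t\rceil$ new coordinates is at most that of seeing at most $t$ heads in $\lceil10t\rceil$ tosses. This is below $e^{-3t}<0.001$. Let $S$ consist of the coordinates that are new for $\mathcal G$ or, symmetrically, for $\mathcal F$.

Let $U_{\mathcal F}$ and $U_{\mathcal G}$ have the vectors $z_u$ as rows. By independence, $M=\mathbf E[x_{\mathcal F}x_{\mathcal G}^{\mathbf T}]=U_{\mathcal F}U_{\mathcal G}^{\mathbf T}$, which has rank at most $T$. By Chebyshev's inequality, $O(n^2/\eta^2)$ samples give the required estimate with probability $0.999$. The projection $\Pi$ onto its top $T$ left singular vectors then satisfies $\|(I-\Pi)M\|\le\eta$.

Put $H=\eta I+U_{\mathcal G}^{\mathbf T}U_{\mathcal G}$ and $y=U_{\mathcal G}H^{-1}e_i/\sqrt{w_i}$. Then $\|y\|\le(\eta\omega)^{-1/2}$ and
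$$(My)(u)=\mu_i(u)-\eta\,z_u^{\mathbf T}H^{-1}e_i/\sqrt{w_i}.$$
If the coordinate of $u$ lies in $\mathcal F\setminus S$, then $z_u^{\mathbf T}H^{-1}z_u\le1$. By Cauchy–Schwarz, the last term is then at most $\sqrt{\eta/\omega}=\zeta/2$ in absolute value. Also $\|(I-\Pi)My\|\le\zeta/2$ and $\|My\|\le n\|y\|\le2n/(\zeta\omega)$.

Take $\Pi My$ as the $\mathcal F$-part of $v_i$, and define the $\mathcal G$-part symmetrically. □

From now on we assume the conclusion of Lemma 5. The algorithm does not know $S$.

**Lemma 6.** *The output $\hat\mu$ of* LOCATE *always has entries at least $\zeta/4$. If $X\sim D_{\mu_i}$ with $i$ heavy, then with probability at least $1-\omega$,*
$$h(\hat\mu,\mu_i)\le R=O(TL^{3/2}).$$

**Proof.** A median of nonnegative numbers is at most twice their mean. So the row sums before normalization are at most $4$, which gives the first claim.

Call a block *clean* if it misses $S$. A coordinate outside $S$ lands in a clean block with probability at least $7/8$. By Hoeffding's inequality, with probability $1-\omega/2$ every such coordinate does so in a majority of the repetitions.

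Fix a clean block $I$, and restrict all vectors to it. The vector $v_i+2\zeta\mathbf 1$ lies in $\mathcal P_I$ and dominates $\mu_i$. So the computed $\hat v$ has likelihood at least $1/e$ times that of $\mu_i$.

The set $\mathcal P_I$ has dimension at most $2T+1$, so it contains a $\zeta/n$-net in the sup norm of size $e^{O(TL)}$. The net point $v$ nearest to $\hat v$ satisfies $v\ge(1-1/n)\hat v$ and $h(v,\hat v)\le1$. Its likelihood is therefore at least $1/11$ times that of $\mu_i$. On the other hand, for each fixed $v\in\mathcal P_I$,
$$\mathbf E\prod_{f\in I}\sqrt{\frac{v(f,X_f)}{\mu_i(f,X_f)}}=\prod_{f\in I}\sum_a\sqrt{v(f,a)\mu_i(f,a)}\le\exp\Big(\frac{3nq\zeta-h(v,\mu_i)^2}2\Big).$$
Apply Markov's inequality and a union bound. With probability $1-\omega/2$, we have $h(\hat v,\mu_i)^2=O(TL)$ on every clean block of every repetition.

Outside $S$, each median lies between two values from clean blocks. So the medians contribute at most $O(L)\cdot8s\cdot O(TL)=O(T^2L^3)$ to $h^2$ there. Normalizing a row multiplies its contribution by at most $4$. After normalization, the rows in $S$ contribute at most $2s$. □

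### 4.2 The Features

In the next three subsections we fix a base $\nu$, with entries at least $\zeta/4$.

**Lemma 7.** *We have $r+1\le B$ and $\Gamma\preceq I$. For every $j$,*
$$n^{-1/2}\le\rho_j\le\rho,\qquad|\xi_j|\le\rho_j,\qquad\sum_u\nu(u)|\xi_j(u)|\le B/\rho_j.\tag{1}$$
*Moreover, let $i$ be heavy with $h(\mu_i,\nu)\le B$, and let $\theta=\sum_u\mu_i(u)\xi(u)$. Then $\|\mu_i-\nu_\theta\|_1=O(B/\rho^2)$.*

**Proof.** Removing $u$ multiplies $\det(\tau I+G_E)$ by
$$1-\nu(u)x_u^{\mathbf T}(\tau I+G_E)^{-1}x_u\le e^{-\nu(u)\beta/M}.$$
All eigenvalues of $\tau I+G_E$ stay in $[\tau,2]$. By the choice of $\beta$, the removed mass is at most $M/2$. Hence there are at most $\log_2n$ layers, and $r+1\le B$.

The functions $\psi_j$ are orthonormal in $L^2(\nu)$. Centering can only reduce second moments, so $\Gamma\preceq I$. For $u$ in a layer $E$,
$$\sum_j\psi_j(u)^2\le2x_u^{\mathbf T}(\tau I+G_E)^{-1}x_u\le2\beta/M.\tag{2}$$
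Also $\sum_u\nu(u)|\psi_j(u)|\le\sqrt M$ by Cauchy–Schwarz. Centering at most doubles the sup norm and the $L^1(\nu)$ norm, and (1) follows.

For the last claim, define $\Pi g=\nu\sum_j\psi_j\sum_ug(u)\psi_j(u)$. Write $\|g\|_E=\sum_{u\in E}|g(u)|$, and identify $S$ with its set of symbols. For $u$ in a layer $E$, (2) gives
$$|\Pi g(u)|\le\nu(u)\,\frac{2\beta}M\,\|g\|_E.\tag{3}$$

Let $d=\mu_i-\nu$ and $d'=v_i-\nu$. Every set $E$ of symbols has $\mu_i(E)\le2\nu(E)+2B^2$. So $\|d\|_E\le5M$ on a layer, and the symbols that are never assigned contribute $O(\beta/\rho^2)$ to $\|d\|_1$.

The function $d'/\nu$ lies in the space used by FEATURES. By Lemma 5 and the choice of $\tau$, its $L^2(\nu)$ norm is at most $(n\tau)^{-1/2}$. On a layer $E$, the map $\Pi$ discards only eigenvalues below $\tau$. By Cauchy–Schwarz, $\|d'-\Pi d'\|_E\le1$.

We know that $\|d'-d\|_{E\setminus S}\le nq\zeta\le1$. To bound $y=\|d'\|_{E\cap S}$, use (3) and $\nu(S)\le s$:
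$$y\le1+\frac{2\beta s}M(5M+1+y).$$
Since $M\ge4\beta s$, this gives $y=O(\beta s)$. As $\|d\|_S\le2s$, we get $\|d-d'\|_E=O(\beta s)$. Using (3) again,
$$\|d-\Pi d\|_E\le1+(1+2\beta)\|d-d'\|_E=O(\beta^2s).$$
Summing over the layers and the unassigned symbols, $\|d-\Pi d\|_1=O(B/\rho^2)$.

Finally, consider the map $g(f,a)\mapsto g(f,a)-\nu(f,a)\sum_{a'}g(f,a')$. It has norm at most $2$ on $\ell_1$, fixes $d$, and sends $\nu\psi_j$ to $\nu\xi_j$. Since $\sum_ud(u)\psi_j(u)=\theta_j$, it sends $d-\Pi d$ to $\mu_i-\nu_\theta$. □

### 4.3 The Encoded Samples

The next lemma is an Edgeworth expansion, with finite differences in place of derivatives. Its key property is that the correction in direction $j$ has size proportional to $\rho_j$.

**Lemma 8.** *Let $h(\mu,\nu)\le B$ and $\theta=\sum_u\mu(u)\xi(u)$. Let $p$ be the law of $Z=$* ENCODE$(X)$ *for $X\sim D_\mu$. Then $\|\theta\|_\infty\le3B$, and*
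$$\|p-N(\theta,I)*\sigma\|_1\le e^{-B^2/4},\qquad\text{where }\sigma=\delta_0+\sum_{j\le r}\sigma_j .$$
*Here the $\sigma_j$ are finitely supported signed measures such that:*

1. *$\sigma_j$ is supported within distance $4B^4/A$ of the origin;*
2. *$\sigma_j$ has total mass zero on every line parallel to $e_j$;*
3. *$\sum_j\|\sigma_j\|_1/\rho_j\le A^4/10$, and hence $\sum_j\|\sigma_j\|_1\le1/10$.*

**Proof.** *Mean and covariance.* We have $|\mu-\nu|\le2\sqrt\nu\,|\sqrt\mu-\sqrt\nu|+(\sqrt\mu-\sqrt\nu)^2$. So by Cauchy–Schwarz,
$$\sum_u|\mu(u)-\nu(u)|\,|\xi_k(u)|\le2B+B^2\rho\le3B.\tag{4}$$
Let $\bar\xi_f=\mathbf E\,\xi(f,X_f)=\sum_a(\mu-\nu)(f,a)\,\xi(f,a)$. Then $\mathbf EZ=\theta=\sum_f\bar\xi_f$, and (4) bounds $\|\theta\|_\infty$. Further,
$$\mathbf{Cov}\,Z-I=\sum_u(\mu-\nu)(u)\,\xi(u)\xi(u)^{\mathbf T}-\sum_f\bar\xi_f\bar\xi_f^{\mathbf T}+\Delta .$$
By (1) and (4), entry $(j,k)$ of this matrix is at most $7B\min(\rho_j,\rho_k)$ in absolute value. In particular, $I/2\preceq\mathbf{Cov}\,Z\preceq2I$.

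*Higher cumulants.* For a multi-index $\alpha\neq0$, let $\rho_\alpha=\max\{\rho_j:\alpha_j>0\}$. For a power series $g=\sum_{\alpha\ne0}g_\alpha z^\alpha$, define
$$\|g\|=\sum_\alpha|g_\alpha|A^{|\alpha|},\qquad[g]=\sum_\alpha|g_\alpha|A^{|\alpha|}/\rho_\alpha .$$
These norms satisfy $\|gg'\|\le\|g\|\|g'\|$, $[gg']\le[g]\|g'\|$ and $\|g\|\le\rho[g]$.

Let $\ell_f=\langle z,\xi(f,X_f)-\bar\xi_f\rangle$. Then $[\ell_f]\le2rA$ and $\|\ell_f\|\le1/2$. The numbers $v_f=\mathbf E\|\ell_f\|^2$ sum to at most $rA^2\,\mathrm{tr}\,\mathbf{Cov}\,Z\le2r^2A^2$.

Put $g_f=\mathbf Ee^{\ell_f}-1=\sum_{k\ge2}\mathbf E\ell_f^k/k!$. Bounding the series term by term gives $\|g_f\|\le v_f$ and $[g_f]\le2rA$, and
$$[g_f-\tfrac12\mathbf E\ell_f^2]\le2rAv_f,\qquad[\log(1+g_f)-g_f]\le2rAv_f .$$
Therefore the series
$$H(z)=\tfrac12z^{\mathbf T}(\mathbf{Cov}\,Z-I)z+\sum_f\big(\log(1+g_f)-\tfrac12\mathbf E\ell_f^2\big)$$
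has $[H]\le4Br^2A^2+8r^3A^3\le12B^3A^3$, and so $\|H\|\le1$. Write $e^H-1=\sum_{\alpha\neq0}c_\alpha z^\alpha$. Then
$$[e^H-1]\le2[H]\le A^4/10.\tag{5}$$
For $\|t\|_\infty\le A$, the characteristic function of $Z$ is $\hat p(t)=e^{i\langle t,\theta\rangle-\|t\|^2/2}\,e^{H(it)}$.

*Finite differences.* Let $m=B^2$. Recall that $\arcsin y=\sum_{k\ge0}a_ky^{2k+1}$, where $a_k\ge0$ and $\sum_ka_k=\pi/2$. Define a signed measure on the line by
$$\nabla=\frac A2\sum_{k<m}(-1)^ka_k\Big(\frac{\delta_{2/A}-\delta_{-2/A}}2\Big)^{*(2k+1)} .$$
It has total mass zero, norm at most $A$, and support in $[-4m/A,4m/A]$. Its Fourier transform is $\frac{iA}2\sum_{k<m}a_k\sin^{2k+1}(2t/A)$. For $|t|\le m$, this is within $A4^{-m}$ of $it$.

Let $\nabla^\alpha$ be the convolution of $\alpha_j$ copies of $\nabla$ along axis $j$, over all $j$. Assign each $\alpha$ with $1\le|\alpha|\le m$ to one index $j$ with $\alpha_j>0$ and $\rho_j=\rho_\alpha$. Let $\sigma_j$ be the sum of $c_\alpha\nabla^\alpha$ over the $\alpha$ assigned to $j$. Properties 1 and 2 hold by construction, and property 3 follows from (5).

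*Fourier inversion.* For $\|t\|\le m$, since $\|e^H-1\|\le1$,
$$|e^{H(it)}-\hat\sigma(t)|\le(m/A)^m+m4^{-m}\le2^{-m}.$$
For $\|t\|>m$, the transform of $N(\theta,I)*\sigma$ is at most $2e^{-\|t\|^2/2}$ in modulus. To bound $\hat p$ we consider two cases.

Suppose $\sum_j\rho_j|t_j|\le1$. Apply $\cos x\le1-x^2/4$, valid for $|x|\le2$, to the difference of two independent copies of $\langle t,\xi(f,X_f)\rangle$. This gives $|\hat p(t)|\le\exp(-t^{\mathbf T}(\mathbf{Cov}\,Z)t/4)\le e^{-\|t\|^2/8}$.

Otherwise $t^{\mathbf T}\Delta t\ge1/(r\rho)$ by Cauchy–Schwarz. The added noise gives $|\hat p(t)|\le e^{-t^{\mathbf T}\Delta t/2}$. So the integral of $|\hat p|$ over this region is at most $e^{-1/(4r\rho)}(4\pi\sqrt n)^{r/2}\le e^{-m}$.

Since $r\log m=o(m)$, the two densities differ by at most $e^{-m/2}$ at every point. Their $L^1$ distance on $\theta+[-m,m]^r$ is thus at most $e^{-m/3}$. Outside this cube, $N(\theta,I)*\sigma$ has norm at most $e^{-m}$. Both measures have total mass one and $p\ge0$, so $p$ has mass at most $e^{-m/3}+e^{-m}$ there. The lemma follows. □

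**Lemma 9.** *The law $p$ in Lemma 8 is within total variation distance $\Lambda^{-b}$ of a mixture of at most $\Lambda^2$ Gaussians with covariance $(1-\lambda)I$.*

**Proof.** Write $N(\theta,I)*\sigma=N(\theta,(1-\lambda)I)*\pi_0$, where $\pi_0=N(0,\lambda I)*\sigma$. Let $\varphi$ be the density of $N(0,\lambda I)$, and let $\mathcal B$ be the ball of radius $B\sqrt\lambda=B^{-b-1}$ about the origin. For $v\in\mathcal B$ and $x$ in the support of $\sigma$,
$$\varphi(v-x)/\varphi(v)\le e^{\|v\|\|x\|/\lambda}\le e^{4/B}\le2.$$
By property 3, the density of $\pi_0$ is at least $0.8\varphi$ on $\mathcal B$. Since $r\le B$ and $\|x\|\le\sqrt\lambda$, the norm of $\pi_0$ outside $\mathcal B$ is $O(e^{-B^2/4})$. So $\pi_0$ is within $O(e^{-B^2/4})$ of a *probability* measure $\pi$ on $\mathcal B$.

Let $K=\lceil L/\log B\rceil$. There are at most $(r+1)^K\le B\Lambda\le\Lambda^2$ monomials of degree at most $K$. By Carathéodory's theorem, some probability measure $\pi'$ on at most $\Lambda^2$ points of $\mathcal B$ has the same moments as $\pi$ up to degree $K$.

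Rescale by $(1-\lambda)^{-1/2}$, so that the ball has radius $\delta\le B^{-b}/2$. Expand the density ratios with respect to $N(0,I)$ in Hermite polynomials, and apply Cauchy–Schwarz:
$$\|N(0,I)*(\pi-\pi')\|_1^2\le\sum_{k>K}\frac{\|\mathbf E_\pi v^{\otimes k}-\mathbf E_{\pi'}v^{\otimes k}\|^2}{k!}\le\sum_{k>K}\frac{4\delta^{2k}}{k!}\le B^{-2bK}\le\Lambda^{-2b}.$$
So the total variation distance in the lemma is at most $\Lambda^{-b}/2+O(e^{-B^2/4})\le\Lambda^{-b}$. □

The bound on the number of Gaussians does not depend on $b$. This is what allowed us to choose $b$ after the sample size $N$.

### 4.4 The Decoded Samples

If $\|\theta\|_\infty\le4B$, then $|\langle\theta,\xi\rangle|\le1/2$ by (1), so $\nu_\theta$ is a center.

**Lemma 10.** *If $\|\theta\|_\infty\le4B$ and $Z\sim N(\theta,I)$, then the law of* DECODE$(Z)$ *is within $W$-distance $B^7$ of $D_{\nu_\theta}$.*

**Proof.** *The queries.* Suppose that $y\sim N(\langle\theta,g\rangle,1)$ and $Z'\sim N(\theta,J'^{-1})$ are independent. Then $J^{-1}(gy+J'Z')$ has law $N(\theta,J^{-1})$ and is sufficient for $\theta$. So the conditional law of $(y,Z')$ given this statistic does not depend on $\theta$, and it is the law that the decoder uses. By induction, given all earlier answers, the current $Z$ has law $N(\theta,J^{-1})$ and the next answer has law $N(\langle\theta,g\rangle,1)$.

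Until it aborts, the decoder therefore follows an *ideal process*, in which each round uses a fresh Brownian motion with drift $\langle\theta,d\rangle$. The ideal process treats the coordinates independently. Let $X_f$ be its output at $f$. Let $V_f$ be the sum, over the rounds for $f$, of $dd^{\mathbf T}$ times the duration of the round. Put
$$\tilde\Gamma_f=\sum_a\nu(f,a)\tilde\xi(f,a)\tilde\xi(f,a)^{\mathbf T},\qquad\tilde\Gamma=\sum_f\tilde\Gamma_f\preceq(I+4B^3\Delta)^{-1}\preceq I-2B^3\Delta .$$

*The output of the ideal process.* When the drift parameter is $0$, the vector $p$ is a bounded martingale, so $X_f\sim\nu(f,\cdot)$. The martingale $\sum_ap(a)\tilde\xi(f,a)$ runs from $0$ to $\tilde\xi(f,X_f)$ and has quadratic variation $V_f$. Thus $\mathbf E_0V_f=\tilde\Gamma_f$.

By Girsanov's theorem, the likelihood ratio of $\theta$ against $0$ at coordinate $f$ is
$$\mathcal L_f=e^{x-y},\qquad x=\langle\theta,\tilde\xi(f,X_f)\rangle,\qquad y=\tfrac12\theta^{\mathbf T}V_f\theta .$$
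Here $|x|\le1/2$ and $y\ge0$, so $\mathcal L_f\le2$ and $|\mathcal L_f-1-x|\le x^2+2y$. Let $\gamma_f=\theta^{\mathbf T}\tilde\Gamma_f\theta=\mathbf E_0x^2=2\mathbf E_0y$. Then $\sum_f\gamma_f\le\|\theta\|^2\le16B^3$.

It follows that the center of the ideal output is within $2\sum_f\gamma_f\le32B^3$ of $\nu(1+\langle\theta,\tilde\xi\rangle)$ in $\ell_1$. By (1), the latter vector differs from $\nu_\theta$ in $\ell_1$ by at most
$$\sum_j4B\cdot2B^3\rho_j\cdot B/\rho_j\le8B^6 .$$
It remains to show that the decoder aborts with probability at most $2/n$.

*Aborts.* Each round takes place in an interval of length at most one. So it ends within any given unit of time with probability at least $0.3$. Some round outlasts time $B$ with probability at most $nq\,0.7^B\le1/n$.

The other cause of an abort is that $J$ stops being positive definite. We use the energy inequality: a continuous martingale bounded by $c$, with total quadratic variation $V$, has
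$$\mathbf EV^l\le l!\,c^{2l-2}\,\mathbf EV .$$
This follows by induction from $V^l=l\int(V-V_t)^{l-1}dV_t$, since the conditional expectation of $V-V_t$ is at most $c^2$.

With $c=1/2$ it gives $\mathbf E_0(2y)^2\le\gamma_f/2$. Since $|\mathcal L_f-1|\le2|x|+2y$, we get $\mathbf E_0(\mathcal L_f-1)^2\le9\gamma_f$.

Now fix $j,k$. Put $U_f=(V_f)_{jk}/\sqrt{\rho_j\rho_k}$ and $g_f=((\tilde\Gamma_f)_{jj}+(\tilde\Gamma_f)_{kk})/2$, so that $\sum_fg_f\le1$. We have
$$|U_f|\le\tfrac12\big((V_f)_{jj}/\rho_j+(V_f)_{kk}/\rho_k\big).$$
The energy inequality with $c=\rho_j$ and $c=\rho_k$ gives $\mathbf E_0|U_f|^l\le l!\,g_f$ for $l\ge2$. Hence $\mathbf E_\theta|U_f|^l\le2\,l!\,g_f$. By Cauchy–Schwarz,
$$\sum_f|\mathbf E_\theta U_f-\mathbf E_0U_f|\le\sum_f\sqrt{18\gamma_fg_f}\le17B^{3/2}.$$
Apply Bernstein's inequality and a union bound over $j,k$. With probability at least $1-1/n$, every entry $(j,k)$ of $\sum_fV_f-\tilde\Gamma$ is at most $18B^{3/2}\sqrt{\rho_j\rho_k}$ in absolute value.

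The queries round each duration up to a multiple of $1/(nq)$. There are fewer than $nq$ rounds, so this changes entry $(j,k)$ by at most $4\rho_j\rho_k$. The sum of $gg^{\mathbf T}$ over all queries is therefore at most
$$\tilde\Gamma+19B^{3/2}r\Delta\preceq I-B^3\Delta\prec I .$$
So $J$ stays positive definite. □

**Lemma 11.** *Let $i$ be heavy with $h(\mu_i,\nu)\le B$, and let $X\sim D_{\mu_i}$. The law of* DECODE(ENCODE$(X)$) *is within $W$-distance $A^9$ of $D_{\mu_i}$.*

**Proof.** Let $\phi$ be 1-Lipschitz with values in $[0,n]$. Let $F(\theta')$ be the mean of $\phi$ on the decoding of $N(\theta',I)$, and let $F_0(\theta')$ be its mean under $D_{\nu_{\theta'}}$. On the cube $\|\theta'\|_\infty\le4B$, Lemma 10 gives $|F-F_0|\le B^7$. By (1), $F_0$ is $(B/\rho_j)$-Lipschitz in $\theta'_j$ on this cube.

Take $\theta$ and $\sigma$ from Lemma 8. The mean of $\phi$ on DECODE(ENCODE$(X)$) is within $ne^{-B^2/4}\le1$ of $\int F(\theta+x)\,d\sigma(x)$. It is therefore within $2B^7$ of
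$$F_0(\theta)+\sum_j\int F_0(\theta+x)\,d\sigma_j(x).$$
By property 2, we may subtract $F_0(\theta+x-x_je_j)$ from the $j$-th integrand. Since $|x_j|\le1$, the sum is at most
$$\sum_j\|\sigma_j\|_1\cdot B/\rho_j\le BA^4$$
in absolute value, by property 3.

By Lemma 7, $F_0(\theta)$ is within $O(BA^8)$ of the mean of $\phi$ under $D_{\mu_i}$. These errors total at most $A^9$, and the lemma follows by duality. □

### 4.5 The Combined Analysis

**Proof of Theorem 1.** Every step takes polynomial time. We stop the algorithm of Theorem 4 if it exceeds its time bound.

*The groups.* With probability at least $0.97$, all of the following hold:

- the conclusion of Lemma 5;
- every pilot sample comes from a heavy component, and its pilot center is within $R$ of the true center;
- every component of weight at least $\omega_1$ produces a pilot sample.

Condition on an outcome of Steps 1 and 2 with these properties. Pilot centers from the same component are joined, so there are at most $T$ groups. A shortest path within a group uses at most two pilot centers from each component. So each component of weight at least $\omega_1$ belongs to one group, and its center is within $9TR\le B$ of that group's base.

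Suppose a fresh sample from such a component is located within $R$ of its center. Its nearest pilot center is then within $4R$ of a pilot center from that component. So the sample is assigned to the right group.

Let $P'$ be the mixture restricted to the components of weight at least $\omega_1$, renormalized. Write $P'=\sum_c\alpha_cP_c$, where $c$ ranges over the groups. We have $d_{TV}(P,P')\le1/(100N_2)$ and $N_2\omega\le0.01$. So, at a cost of $0.02$ in probability, we may assume that Step 3 receives independent samples from $P'$ with their correct group labels.

With probability $0.99$, the group frequencies are within $1/n$ of $(\alpha_c)$ in $\ell_1$. The groups with fewer than $N$ samples have total frequency at most $TN/N_2\le1/n$.

*Learning.* Given the labels, the encodings in group $c$ are independent with a common law $p_c$. By Lemma 9, $p_c$ is within $\Lambda^{-b}$ of a mixture $G_c$ of at most $\Lambda^3$ Gaussians with covariance $(1-\lambda)I$.

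Since $TN\Lambda^{-b}<0.01$, we may treat the inputs of Step 4 as exact samples from the $G_c$, at a cost of $0.01$ in probability. By Theorem 4, with probability $0.99$ each learned distribution is within $1/(100\Lambda)$ of $G_c$. It is then within $1/n$ of $p_c$ in total variation.

*The error.* By Lemma 11 and convexity, the decoding of $p_c$ is within $W$-distance $A^9$ of $P_c$. There are four other sources of error: passing to $P'$, estimating the frequencies, ignoring small groups, and learning $p_c$. Each is at most $1/n$ in total variation, and so at most $1$ in $W$. Hence, with probability at least $0.9$,
$$W(P,Q)\le A^9+4=(T\log nq)^{O(1)}.\qquad\square$$

**Proof of Theorem 2.** A log-concave density with mean $0$ and variance $1$ is unimodal and bounded by $1$. Averaging it over a grid of width $1/n$ on $[-n,n]$ gives a step function within $O(1/n)$ of it in $L^1$. By scaling, every log-concave density has such an approximation with $O(n^2)$ steps.

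Draw $q-1=\mathrm{poly}(n,T)$ samples, and cut each axis at the observed values. With probability $0.99$, every resulting interval has mass at most $1/(n^4T)$ under the corresponding marginal of $P$. It then has mass at most $n^{-3}$ under each component of weight at least $1/(nT)$. The remaining components contribute at most $1$ to $W$.

Let $p$ be a factor of one of the heavier components, and let $g$ be its step approximation. Let $\bar p$ redistribute the mass of $p$ uniformly within each bounded interval, and in a fixed way within the two unbounded ones. On a bounded interval where $g$ is constant, $\int|p-\bar p|\le2\int|p-g|$. The other $O(n^2)$ intervals have total mass $O(1/n)$. So $\|p-\bar p\|_1=O(1/n)$, and redistributing all coordinates moves $P$ by $O(1)$ in $W$.

The interval indices form a mixture of $T$ product distributions on $[q]^n$. Learn it by Theorem 1, and then draw a point from each generated interval in the way just described. This last step does not increase $W$. □

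### 4.6 The Lower Bound

**Proof of Theorem 3.** Choose $k$ with $m^{d-1}<2^k\le2m^{d-1}$. Greedily choose $m$ vectors in $\mathbf F_2^k$, any $d$ of which are linearly independent. Take them as the columns of a generator matrix. The resulting code has length $m$ and at most $T$ words, and any $d$ bits of a random codeword are uniform.

Let $S$ be a random ordered tuple of $m$ distinct coordinates, and let $z$ be uniform in $\{0,1\}^n$. To sample from $P_{S,z}$, place a random codeword on $S$, place uniform bits elsewhere, and add $z$ modulo 2. This is a mixture of at most $T$ product distributions, as is the uniform distribution $U$.

A uniform string of length $m$ is within distance $m/3$ of a given translate of the code with probability at most $Te^{-m/18}$. So $W(P_{S,z},U)\ge m/4$ for large $m$.

For a query $\phi$, Fourier expansion gives
$$\mathbf E_{P_{S,z}}\phi-\mathbf E_U\phi=\sum_{I\ne\emptyset}\hat\phi(I)\,\chi_I(z)\,c_S(I).$$
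Here $|c_S(I)|\le1$, and $c_S(I)=0$ unless $I\subseteq S$ and $|I|>d$. Average the square of this difference over $z$ and then over $S$. By Parseval's identity, the result is at most $(m/n)^{d+1}\le n^{-(d+1)/2}$.

Fix the random choices of the algorithm, and answer every query with $\mathbf E_U\phi$. By Chebyshev's inequality, all these answers are also valid for $P_{S,z}$, except with probability
$$n^{d/8}\cdot n^{d/4}\cdot n^{-(d+1)/2}=o(1).$$
No output is at distance less than $m/8$ from both $U$ and $P_{S,z}$. So the success probability on $U$ and the average success probability on $P_{S,z}$ sum to at most $1+o(1)$. They cannot both be at least $2/3$. □
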